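# A Sharp Amplification Threshold for Multi-Step Feature Learning under Spiked Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariance spike can amplify the first gradient step and still prevent all later learning. We locate the transition for online SGD on both layers of a bias-free ReLU network, with squared loss, fixed weight decay, small initialization, and a constant step of at most $c/n$ in dimension $n$. The Gaussian inputs have one spike of strength $\theta\le n^{1/2-\varepsilon}$, weakly correlated with the target. The single-index teacher is centered, even and Lipschitz, with information exponent $p$. The target-weighted amplification $A$ has the critical value $(2p-1)^2$. Above it, if the spike–target correlation is small enough, the test risk stays trivial for $\exp(cn/\theta^2)$ steps at every width up to the same size. A bounded condition number therefore suffices for exponential failure. Below it, we determine how many samples tuned SGD needs to lower the risk by a constant, assuming polynomial width and inverse initialization scale, a monotonicity condition, and weight decay below an explicit level. Up to logarithms the answer is $(H/A^2)(n/H)^{p-1}$, where $H$ is the projected gradient-noise scale. For $p\ge4$, a randomly oriented spike thus lowers the sample exponent from $p-1$ toward $p/2$ as $\theta$ approaches $\sqrt n$. In a range of strengths beyond $\sqrt n$, the same spike traps gradient flow forever.

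## 1 Introduction

Anisotropic data change both the mean of a gradient and its fluctuations. Which of these changes decides whether a network eventually learns?

For a single update, Anonymous (2026) separated the two effects. With covariance $\Sigma=I_n+\theta\gamma\gamma^\top$ and task direction $\xi$, they are governed by

$$A=\frac{\xi^\top\Sigma^2\xi}{\xi^\top\Sigma\xi},\qquad H=\frac{\xi^\top\Sigma^3\xi}{\xi^\top\Sigma\xi}.$$

A large $A$ lowers the learning rate at which features move. A large $H/A^2$ raises the batch size that suffices to resolve the movement. That work leaves open what happens over many updates and whether prediction improves. It also excludes teachers whose first Hermite coefficient vanishes.

We answer both questions for even teachers and ReLU networks trained from small initialization with weight decay. The same two moments govern the answer, through

$$A_{\rm crit}=(2p-1)^2,\qquad N_*=\frac{H}{A^2}\Big(\frac nH\Big)^{p-1}.$$

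Their roles are the reverse of what one step suggests. Amplification beyond $A_{\rm crit}$ stops learning, while for $p\ge4$ the noise measured by $H$ accelerates it.

A planar calculation explains the constant. Let $\zeta$ be the ratio of a neuron's task coordinate to its spike coordinate, and put $K\approx\sqrt{A-1}$. On the unit circle, its correlation with the label is approximately proportional to $(K+\zeta)^p/\sqrt{1+\zeta^2}$. A spurious maximum appears when $(p-1)\zeta^2-K\zeta+p$ acquires real roots, that is, when $A>(2p-1)^2$. The main work is to show that this calculation controls every neuron for exponentially many noisy updates, during which output weights may repeatedly change sign.

Our contributions, under the assumptions of Section 2, are:

**Trapping above the threshold.** If $A>A_{\rm crit}$ and the spike–target correlation is small enough, no neuron learns the target for $\exp(cn/\theta^2)$ steps, and the network output decays. This holds for every constant step up to $c/n$.

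**Sample complexity below the threshold.** If $A<A_{\rm crit}$, no such step size learns from substantially fewer than $N_*$ samples at polynomial width. For vanishing spike–target correlation, under a monotonicity condition and moderate weight decay, $N_*\operatorname{polylog}n$ samples align a neuron and lower the trained network's own test risk.

**Multi-step alignment–anisotropy regimes.** We translate these results to polynomial scalings. A spike oriented independently of the task can accelerate learning or block it, depending on its strength.

### 1.1 Related work

**Structured inputs.** The closest negative result is due to Mousavi-Hosseini et al. (2023). They show that spherical gradient flow for one neuron can fail to recover the target under a spike, and repair it by normalization. The idea that Euclidean geometry creates such an obstruction is theirs. We obtain a sharp threshold and a risk statement for SGD on wide networks. Braun et al. (2025) give effective-dimension bounds for vanilla SGD on one neuron. Braun et al. (2026) study spike-driven misalignment in phase retrieval. Gains from correlation between the task and a spike appear in Ba et al. (2023), Mousavi-Hosseini et al. (2023), and Bardone & Goldt (2024). In our acceleration regime the initial correlation is still of order $n^{-1/2}$, and gradient noise supplies the gain.

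**Information exponents.** On isotropic data, online SGD for one neuron needs about $n^{p-1}$ samples (Ben Arous et al., 2021). We use their strategy of separating drift from martingale noise. Barzilai & Shamir (2026) extend the lower bound to unnormalized SGD with correlation loss. Our lower bound shares their idea of comparing the overlap with the noise-driven growth of the norm. Damian et al. (2023) reach $n^{p/2}$ by smoothing the loss.

**Small initialization.** Small ReLU neurons first align with extremal directions of the label correlation (Maennel et al., 2018), which can cause later failure (Boursier & Flammarion, 2025). We also use the balance identity between layers (Du et al., 2018) and remove weight decay by rescaling, as in Li & Arora (2020).

## 2 Problem Setup and Target-Weighted Geometry

### 2.1 Data and teacher

Let $x\sim\mathcal N(0,\Sigma)$, with $\theta\ge0$ and unit vectors $\gamma,\xi$. Choose the sign of $\gamma$ so that $\alpha=\gamma^\top\xi\ge0$. Put

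$$\Theta=1+\theta,\quad B=\xi^\top\Sigma\xi,\quad S=\xi^\top x/\sqrt B,\quad y=\sigma^*(S),\quad \nu=\mathbb Ey^2 .$$

**Teacher regularity (T).** The link $\sigma^*$ is fixed, nonzero, even and Lipschitz, and $\mathbb Ey=0$.

Its information exponent $p$ is the index of its first nonzero Hermite coefficient, so $p\ge2$ is even. For an independent standard Gaussian $G$, define

$$\varphi(m)=\mathbb E\big[y\,(mS+\sqrt{1-m^2}\,G)_+\big],\qquad \psi(m)=m\varphi'(m)-\varphi(m).$$

All even Hermite coefficients of ReLU are nonzero. Hence $\varphi(m)=\varphi_pm^p+O(m^{p+2})$ with $\varphi_p\ne0$. Changing the signs of the label and all output weights, we assume $\varphi_p>0$. Only Theorem 4.2 uses the next condition.

**Monotonicity (M).** $\psi>0$ on $(0,1]$.

The teacher $|S|-\sqrt{2/\pi}$ satisfies T and M with $p=2$. Appendix A gives an example for every even $p$.

### 2.2 Network and updates

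The network is $g(x)=\sum_{i=1}^ka_i(w_i^\top x)_+$. Initially the $w_i$ are independent and uniform on the sphere of radius $\iota$, and $a_i=\pm\iota$, with fixed signs of which both occur. Throughout,

$$k\iota^2\le n^{-2p}.$$

For a fixed $\lambda>0$, the full parameter vector $\mathbf p$ is updated on fresh samples by

$$\mathbf p_{t+1}=(1-\eta\lambda)\Big(\mathbf p_t-\eta\nabla_{\mathbf p}\tfrac12\big(y_t-g_t(x_t)\big)^2\Big).\tag{1}$$

This is ordinary $\ell_2$-regularized SGD with step $\eta'=\eta(1-\eta\lambda)$ and penalty $\lambda'=\lambda/(1-\eta\lambda)$.

### 2.3 Geometry and observables

Let $\omega=\alpha\sqrt{\Theta/B}$ be the correlation between $S$ and $\gamma^\top x$, and put $\bar\omega=\sqrt{1-\omega^2}$. Let $e$ be the unit vector along $\xi-\alpha\gamma$. Then

$$v:=\mathbb E[Sx]=K\gamma+\bar\omega e,\qquad K=\sqrt\Theta\,\omega,$$

$$A=|v|^2=K^2+\bar\omega^2,\qquad H=v^\top\Sigma v=\Theta^2\omega^2+\bar\omega^2 .$$

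In particular $1\le A\le H\le\Theta A$. Write $|d|_\Sigma^2=d^\top\Sigma d$. For a neuron, decompose $w=b\gamma+ze+w_\perp$ orthogonally and set

$$\tau=|w|_\Sigma,\qquad u=v^\top w=Kb+\bar\omega z,\qquad m=u/\tau .$$

Thus $m$ is the correlation between $w^\top x$ and $S$. The test risk is $\mathcal R_t=\|y-g_t\|_2^2$, and the zero predictor has risk $\nu$.

Constants $c,C$ may depend on $\sigma^*$, $\lambda$, the fixed margin $\varepsilon\in(0,1/2)$, and the exponents in any assumed polynomial bounds. All statements are for sufficiently large $n$.

## 3 Trapping above the Critical Amplification

### 3.1 A concave barrier

The label correlation of a neuron and its gradient are

$$\Phi(w)=\mathbb E[y(w^\top x)_+]=\tau\varphi(m),\qquad \nabla\Phi(w)=\varphi'(m)v-\psi(m)\Sigma w/\tau .\tag{2}$$

Put $\kappa=1/(2p-1)$. Define a concave function and a supergradient of it:

$$F(w)=\bar\omega z-\kappa u_+,\qquad d(w)=\bar\omega e-\kappa\mathbf 1\{u>0\}v .$$

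**Proposition 3.1 (Barrier).** *Assume T and $A\ge(2p-1)^2+\varepsilon$. There is $\varepsilon_0>0$ such that, if $\omega\le\varepsilon_0$, every $w$ in*

$$\mathcal C=\{w\ne0:\ \max(F(w),F(-w))\le\varepsilon_0\omega\tau\}$$

*satisfies $|m|\le2\omega$ and $d(w)^\top\nabla\Phi(w)\le0$.*

Concavity matters because second-order noise terms can only decrease $F$.

### 3.2 Failure of SGD and gradient flow

**Theorem 3.2 (Trapping of SGD).** *There is $c>0$ with the following property. Assume: (i) T; (ii) $\Theta\le n^{1/2-\varepsilon}$; (iii) $0<\eta\le c/n$; and (iv)*

$$A\ge(2p-1)^2+\varepsilon,\qquad \sqrt A\,\omega^{p-1}\le c.\tag{3}$$

*Put $E=\exp(cn/\Theta^2)$ and let $k\le E$. With probability at least $1-1/E$, for all $t\le E$,*

$$\max_i|m_{i,t}|\le2\omega,\qquad \|g_t\|_2\le n^{-3}e^{-\eta\lambda t}.$$

*In particular, $\mathcal R_t=\nu+O(n^{-3})$ throughout.*

When $\lambda<\varphi(1)$, this is a failure of optimization. A single neuron along $\xi$ then improves the regularized objective by a constant.

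Without sampling noise, stronger spikes are covered and the trap is permanent.

**Theorem 3.3 (Trapping of gradient flow).** *Replace (1) by gradient flow on $\frac12\mathcal R+\frac\lambda2|\mathbf p|^2$. Assume T, $\Theta\le n^{1-\varepsilon}$, (3), and $k\le e^{cn/\Theta}$, for sufficiently small $c$. With probability at least $1-e^{-cn/\Theta}$, for all $t\ge0$,*

$$\max_i|m_{i,t}|\le2\omega,\qquad\|g_t\|_2\le n^{-3}e^{-\lambda t}.$$

Appendices A–C contain the proofs.

## 4 Sample Complexity below the Threshold

### 4.1 Necessary scale

**Theorem 4.1 (Lower bound).** *Assume T, $\Theta\le n^{1/2-\varepsilon}$, $A\le(2p-1)^2$, and polynomially bounded $k$. For any $0<\eta\le c/n$, with probability $1-o(1)$,*

$$\max_i|m_{i,t}|\le C\sqrt{H/n}\,\log n,\qquad \mathcal R_t=\nu+O(n^{-3})$$

*for all $t\le cN_*/(\log n)^{2p-4}$.*

### 4.2 Recovery and prediction

**Theorem 4.2 (Matching upper bound).** *Assume: (i) T, M and $0<\lambda<\varphi(1)$; (ii) $\Theta\le n^{1/2-\varepsilon}$ and $\omega\to0$; (iii) $k$ and $1/\iota$ are polynomially bounded; and (iv)*

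$$A\le(2p-1)^2-\varepsilon .$$

*Take $\eta=n^{-1}(H/n)^{p/2-1}(\log n)^{-3p-2}$. With probability $1-o(1)$, there is a time $t\le CN_*(\log n)^{6p}$ at which*

$$\max_i|m_{i,t}|\ge1-\varepsilon,\qquad \mathcal R_t\le\nu-c .$$

For bounded $A$ and $\omega\to0$, the second condition in (3) is automatic. Theorems 3.2 and 4.2 therefore establish a sharp threshold.

The gain from $H$ arises at the start of training. Noise accumulates in $u$ with variance of order $t\eta^2H$, and adds about $t\eta^2n$ to $\tau^2$. It lifts the correlation to about $\sqrt{H/n}$ before the population drift takes over. Appendices D and E give the proofs.

## 5 Alignment–Anisotropy Regimes

In this section, a *sample exponent* is one attained by Theorem 4.2 and matched by Theorem 4.1. Statements about it assume conditions (i) and (iii) of Theorem 4.2. All three corollaries follow by substitution in Section 2.3.

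**Corollary 5.1 (Polynomial scaling).** *Let $\theta=c_\theta n^\beta$ and $\alpha=c_\alpha n^{-\delta}$, with positive prefactors and $0<\beta<1/2$.*

| Alignment | Outcome for SGD |
|---|---|
| $\frac{p+1}{2p}\beta<\delta<\beta$ | trapped for $\exp(cn^{1-2\beta})$ steps |
| $\delta=\beta$, $c_\theta^2c_\alpha^2>4p(p-1)$ | trapped for $\exp(cn^{1-2\beta})$ steps |
| $\delta=\beta$, $c_\theta^2c_\alpha^2<4p(p-1)$ | sample exponent $p-1-(p-2)\beta$ |
| $\beta<\delta<3\beta/2$ | sample exponent $p-1-(p-2)(3\beta-2\delta)$ |
| $\delta\ge3\beta/2$ | sample exponent $p-1$ |

The window $\beta/2<\delta<3\beta/2$, where the one-step resolution scale diverges, thus contains opposite multi-step behaviors.

**Corollary 5.2 (A task-independent spike).** *Let $\gamma$ be uniformly random and $\theta=n^\beta$. With probability tending to one:*

- *for $0<\beta\le1/3$, the sample exponent is $p-1$;*
- *for $1/3<\beta<1/2$, it is $1+(p-2)(2-3\beta)$;*
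- *for $1/2<\beta<p/(p+1)$, gradient flow is trapped forever at any polynomial width.*

Here $\omega^2$, $A-1$ and $H$ have orders $n^{\beta-1}$, $n^{2\beta-1}$ and $1+n^{3\beta-1}$ in probability.

**Corollary 5.3 (Bounded condition number).** *Under T, for every $\lambda>0$ there are $\theta,\alpha$ independent of $n$ for which Theorem 3.2 holds with $E=e^{cn}$.*

Take a small constant $\omega$ and $\theta=4p^2/\omega^2$. After whitening, $A=H=1$, and Theorem 4.2 applies under its conditions (i) and (iii). For $|S|-\sqrt{2/\pi}$, the comparison is between exponentially many samples and $n\operatorname{polylog}n$.

## 6 Discussion and Limitations

Weight decay sustains the trap. It stops the network from fitting the weak signal along the spike, which could otherwise change the residual and release the neurons. We claim no such failure for $\lambda=0$, large initialization, or steps above $c/n$.

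The results concern even teachers and one spike. They complement the nonzero-first-channel theory of Anonymous (2026). For $\theta\ge\sqrt n$ we treat only gradient flow, and the case $A\to(2p-1)^2$ remains open. Theorem 4.2 gives a constant risk reduction at some time, without asserting convergence to a minimizer. Finally, $N_*$ is specific to (1). Modified algorithms can use fewer samples (Damian et al., 2023).

## 7 Conclusion

In this model, the moments that describe one gradient step also decide the outcome of long training. The amplification $A$ determines whether SGD leaves the trivial predictor, and the noise scale $H$ determines when. A corresponding criterion for general spectra remains to be found.

## A Gaussian Identities and the Barrier

Under T, $\varphi$ is even, $C^1$ on $[-1,1]$, and analytic inside. For sufficiently small $|m|$,

$$m\varphi'\ge0,\qquad 0\le\psi\le p\varphi,\qquad \psi=q\,m\varphi',\quad q=q(m)=\tfrac{p-1}p+O(m^2).\tag{4}$$

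In that range, (2) and $|v^\top\Sigma w|\le\tau\sqrt H$ give

$$\begin{aligned}
\gamma^\top\nabla\Phi&=\varphi'\,(K-q\Theta ub/\tau^2),\\
e^\top\nabla\Phi&=\varphi'\,(\bar\omega-qmz/\tau),\\
v^\top\nabla\Phi&=\varphi'\,(A-J),\qquad |J|\le q|m|\sqrt H .
\end{aligned}\tag{5}$$

For all $w\neq0$,

$$w^\top\nabla\Phi=\tau\varphi,\qquad(\nabla\Phi)_\perp=-\psi w_\perp/\tau,\qquad|\Phi(w)|\le C\sqrt A\,|m|^{p-1}|w|.\tag{6}$$

The last bound uses $|\varphi(m)|\le C|m|^p$ and $|u|\le\sqrt A|w|$.

**Proof of Proposition 3.1.** Since $|Kb|\le\omega\tau$, membership in $\mathcal C$ gives

$$|m|\le\frac{(1+\varepsilon_0)\omega}{1-\kappa}\le2\omega$$

for $\varepsilon_0\le1/3$. If $u\le0$, then $d^\top\nabla\Phi=\varphi'(1+O(\omega))\le0$.

If $u>0$, use (5), $\omega\sqrt H\le K^2+\omega$, and $K^2\ge4p(p-1)+\varepsilon$. They yield

$$\begin{aligned}
\frac{d^\top\nabla\Phi}{\varphi'}&\le1-\kappa(1+K^2)+\frac{\kappa(p-1)}{p(1-\kappa)}K^2+C\varepsilon_0K^2\\
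&=-\frac\kappa{2p}\big(K^2-4p(p-1)\big)+C\varepsilon_0K^2 .
\end{aligned}$$

This is negative for small $\varepsilon_0$, uniformly in $K$. ∎

Because $\Phi$ is even and $\mathcal C=-\mathcal C$, the proposition also applies to $F(-w)$, with supergradient $-d(-w)$.

**Examples satisfying M.** For $|S|-\sqrt{2/\pi}$, one has $\varphi'(m)=\arcsin(m)/\pi$. For $p=2r$, take

$$\sigma^*(s)=-\sum_{i=0}^r(-1)^{r-i}\binom ri e^{i/2}\cos(\sqrt i\,s).$$

This link is centered. For $j\ge1$, the coefficient of $m^{2j}$ in $\varphi$ is a positive multiple of $\sum_i(-1)^{r-i}\binom ri i^j$. That sum counts surjections from $j$ points onto $r$ points. It vanishes for $j<r$ and is positive otherwise, which proves M.

## B Uniform Control of the Neurons

Let $M_t=|\mathbf p_t|^2$ in the original variables. Then $\|g_t\|_2\le\sqrt\Theta M_t$, and $g_t$ has sub-Gaussian norm at most $C\sqrt\Theta M_t$.

From now on divide each pair $(a,w)$ by $\iota(1-\eta\lambda)^t$. This preserves $m$ and gives $|a_0|=|w_0|=1$. With $r=y-g$, the increments are

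$$\Delta w=\eta ar\mathbf 1\{w^\top x>0\}x,\qquad\Delta a=\eta r(w^\top x)_+,\qquad w^\top\Delta w=a\Delta a .$$

For each neuron define

$$P_t=b_t^2+z_t^2,\qquad V_t=1+n\eta^2\sum_{s<t}a_s^2,\qquad\Lambda_t^2=\max\Big(V_t,\max_{s\le t}|w_s|^2\Big).$$

**Lemma B.1.** *Let $L\ge\log n$ and $k\le e^{L^2}$. Suppose $\chi:=L\Theta/\sqrt n$, $n\eta$, and $\sqrt A\,\bar m^{p-1}$ are below a sufficiently small constant. With probability at least $1-e^{-L^2}$, the following hold for every neuron and every $t\le e^{L^2}$ such that all neurons have $|m_s|\le\bar m$ for $s<t$.*

*(a) $M_t\le Cn^{-2p}e^{-\eta\lambda t}$.*

*(b) For each of the sequences $d_s=v$, $d(w_s)$, $d(-w_s)$, and all $t_0\le t$,*

$$\Big|\sum_{s=t_0}^{t-1}d_s^\top\big(\Delta w_s-\eta a_s\nabla\Phi(w_s)\big)\Big|\le CL\sqrt{H/n}\,\Lambda_t .$$

*(c) $|w_t|\ge c\Lambda_t$.*

*(d) If $t=0$, $a_t\le0$, or $a_{t-1}\le0$, then $P_t\le C\chi\Lambda_t^2/\Theta$.*

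*The constants in (a)–(d) do not depend on $\chi$ or $\bar m$.*

**Proof.** We use the martingale Bernstein inequality. Suppose the increments have conditional sub-exponential norms at most predictable $\beta_s\le\beta$, with $\sum\beta_s^2\le\varsigma^2$. Then their centered sum is at most $C(L\varsigma+L^2\beta)$ in absolute value, except with probability $e^{-10L^2}$. All union bounds below have at most $Ce^{5L^2}$ terms.

**Sample bounds and balance.** Gaussian concentration gives $P_0\le CL^2/n$. It also gives, for all samples and neurons,

$$\begin{gathered}
|y|\le CL,\qquad|w^\top x|\le CL\tau,\qquad|\gamma^\top x|+|e^\top x|\le CL\sqrt\Theta,\\
n/2\le|x_\perp|^2\le|x|^2\le|x|_\Sigma^2\le2n .
\end{gathered}\tag{7}$$

The exact balance identity is

$$\Delta(|w|^2-a^2)=\eta^2r^2\mathbf 1\{w^\top x>0\}\big(a^2|x|^2-(w^\top x)^2\big).\tag{8}$$

If $a^2\ge|w|^2/2$, this increment is nonnegative by (7). Otherwise it is at least $-|w|^2/2$, provided $M\le1$, since then $|r|\le CL\sqrt\Theta$. Thus, as long as $M\le1$,

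$$|a|\le|w|,\qquad|\Delta a|+|\Delta w|\le C\chi|w|.\tag{9}$$

**Total norm.** In the rest of this proof, martingales are stopped when $M>1/n$. Then $r$ has bounded sub-Gaussian norm. For $R=a^2+|w|^2$,

$$\Delta\log R\le4\eta ar(w^\top x)_+/R+2n\eta^2r^2 .$$

By (6), the first term has conditional mean at most $C\eta(\sqrt A|m|^{p-1}+\Theta/n)$. Its centered sum is at most

$$C\eta\sqrt\Theta\,(L\sqrt t+L^2)\le\eta\lambda t/8+C .$$

The second term sums to at most $Cn\eta^2(t+L^2)\le\eta\lambda t/8+C$. Multiplying by $k\iota^2(1-\eta\lambda)^{2t}$ gives, until $M$ exceeds $1/n$,

$$M_t\le Cn^{-2p}\exp\Big(-\tfrac32\eta\lambda t+C\eta\sqrt A\sum_{s<t}\max_i|m_{i,s}|^{p-1}\Big).\tag{10}$$

Induction proves (a). Note that (7)–(10) did not assume small correlations.

**Projected errors.** Fix a predictable sequence $d_s$ and dyadic numbers $\Lambda,D\ge1$. Retain only the steps with $V_{s+1}\le\Lambda^2$, $|a_s|\le\Lambda$ and $|d_s|_\Sigma\le D$. These conditions are predictable. Bernstein's inequality applies to $d_s^\top\Delta w_s$ with $\varsigma=C\Lambda D/\sqrt n$ and $\beta=C\Lambda D/n$.

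We use the sequences in (b), together with $w_{s,\perp}$, $w_s-w_{s,\perp}$ and $\mathbf 1\{a_s>0\}w_s$. By (9), each dyadic parameter needs at most $Ce^{L^2}$ values. The conditional drift due to $g$ sums to at most $\Lambda D\sum_s\eta\|g_s\|_2\le\Lambda D/n$, by (a). A union bound gives

$$\Big|\sum_{s=t_0}^{t-1}d_s^\top(\Delta w_s-\eta a_s\nabla\Phi(w_s))\Big|\le\frac{CL\Lambda_t}{\sqrt n}\max\big(1,\max_{s<t}|d_s|_\Sigma\big).\tag{11}$$

This proves (b).

Next put $Q_t=\sum_{s<t}\eta^2a_s^2r_s^2\mathbf 1\{w_s^\top x_s>0\}$. By evenness, each summand has conditional mean $(\nu/2+o(1))\eta^2a_s^2$. The same argument with $\varsigma=C\Lambda^2n^{-3/2}$ and $\beta=C\Lambda^2n^{-2}$ yields

$$c(V_t-1)-C\chi\Lambda_t^2\le nQ_t\le C\Lambda_t^2 .\tag{12}$$

**Three nearly monotone quantities.** Consider

$$a_+^2,\qquad Y=|w_\perp|^2+pa_+^2,\qquad Z=P-(p+1)a_+^2 .$$

By (6), their first-order label drifts, divided by $2\eta$, are

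$$a_+\tau\varphi,\qquad pa_+\tau\varphi-\frac{a\psi|w_\perp|^2}\tau,\qquad a\Big(\tau\varphi+\frac{\psi|w_\perp|^2}\tau\Big)-(p+1)a_+\tau\varphi .$$

By (4), the first two are nonnegative and the third is nonpositive, for either sign of $a$.

Convexity makes the second-order remainder of $a_+^2$ nonnegative. By (7), the remainders of $Y$ are nonnegative and sum to at least $nQ_t/2$. Those of $Z$ sum to at most $CL^2\Theta Q_t$.

Set $\bar\tau=\max(\Lambda_t,\max_{s\le t}\tau_s)$ and $\mathcal E=C\chi\Lambda_t\bar\tau/\Theta$. Then $\mathcal E\le C\chi\Lambda_t^2$. Equations (11) and (12) imply, for $s\le t$,

$$\begin{gathered}
(a_s)_+^2\le(a_t)_+^2+\mathcal E,\qquad P_s\le(p+1)(a_s)_+^2+\mathcal E,\\
Y_s\le Y_t+\mathcal E,\qquad cV_t\le Y_t+C\chi\Lambda_t^2 .
\end{gathered}\tag{13}$$

Hence $|w_s|^2\le2Y_t+3\mathcal E$ and $\Lambda_t^2\le CY_t+C\chi\Lambda_t^2$. Since $Y_t\le(p+1)|w_t|^2$, this proves (c).

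If $a_t\le0$, then (13) gives $P_s\le C\mathcal E$ for every $s\le t$. Since $\tau_s^2\le|w_s|^2+\Theta P_s$,

$$\bar\tau^2\le\Lambda_t^2+C\chi\Lambda_t\bar\tau .$$

Thus $\bar\tau\le2\Lambda_t$ and $P_t\le C\chi\Lambda_t^2/\Theta$. One further step changes $\sqrt P$ by at most $C\Lambda_tL^2\sqrt\Theta/n\le C\chi^2\Lambda_t/\sqrt\Theta$. With the bound on $P_0$, this proves (d). ∎

## C Proofs of the Trapping Theorems

**Proof of Theorem 3.2.** Apply Lemma B.1 with $\bar m=2\omega$ and $L=\chi\sqrt n/\Theta$, for a small constant $\chi$. We prove by induction that every neuron stays in $\mathcal C$.

Suppose this holds before time $t$. Proposition 3.1 makes the lemma applicable at $t$. For a given neuron, let $t_0\le t$ be minimal such that $a_s>0$ for all $t_0\le s<t$. Either $t_0=0$ or $a_{t_0-1}\le0$. Part (d) and $K\ge1$ give

$$F(\pm w_{t_0})\le|z_{t_0}|\le C\sqrt\chi\,\omega\Lambda_t .$$

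On $[t_0,t)$, concavity bounds each increment of $F(\pm w)$ by its linearization. The label drift is nonpositive by Proposition 3.1. Since $\sqrt H\le2\Theta\omega$, part (b) bounds the remaining sum by $C\chi\omega\Lambda_t$. Part (c) now gives

$$F(\pm w_t)\le C\sqrt\chi\,\omega\tau_t\le\varepsilon_0\omega\tau_t .$$

This closes the induction, including $t=0$. Part (a) gives the bound on $g_t$. ∎

**Proof of Theorem 3.3.** Rescale each neuron by $e^{\lambda t}/\iota$. The flow preserves $a^2=|w|^2$ and the sign of $a$, and

$$\dot w=a\big(\nabla\Phi(w)-\mathbb E[g\mathbf 1\{w^\top x>0\}x]\big).$$

Fix a small constant $\chi$. Since $\mathbb P(P_0>h)=(1-h)^{(n-2)/2}$, all neurons have $P_0\le\chi/\Theta$ with the stated probability.

Continue while all neurons lie in $\mathcal C$ and $M_t\le n^{-2}$. By (6) and (3), $\frac d{dt}\log|w|\le\lambda/2$. Thus $M_t\le2n^{-2p}e^{-\lambda t}$. The total Euclidean length contributed by the term containing $g$ is at most $\int e^{\lambda t/2}\Theta M_t\,dt\le Cn^{-3}$.

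If $a>0$, the label drift does not decrease $|w|$ and does not increase $F(\pm w)$. If $a<0$, then by (4) and (6) it does not decrease $|w_\perp|$ and does not increase $P$. In either case,

$$\tau\ge1/2,\qquad F(\pm w)\le\sqrt{\chi/\Theta}+Cn^{-5/2}\le2\sqrt\chi\,\omega .$$

For small $\chi$, both continuation conditions hold strictly. They therefore hold for all time. ∎

## D Proof of the Sample Lower Bound

Use Lemma B.1 with $L=\log n$ and $\bar m=C_1L\sqrt{H/n}$. Since $H\le C\Theta$, we have $\bar m\sqrt H\to0$.

Suppose all correlations are at most $\bar m$ in absolute value before time $t$. Equation (5) gives $|v^\top\nabla\Phi|\le CA\bar m^{p-1}$. Cauchy–Schwarz gives $\sum_{s<t}\eta|a_s|\le\Lambda_t\sqrt{t/n}$. Also $|u_0|\le CL\sqrt{H/n}$. Parts (b) and (c) imply

$$|m_t|\le CL\sqrt{H/n}+CA\bar m^{p-1}\sqrt{t/n}.$$

For large $C_1$, this is at most $\bar m$ whenever $t\le cn/(A^2\bar m^{2p-4})$. Induction and part (a) prove Theorem 4.1. ∎

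## E Proof of Recovery and Risk Reduction

Put

$$\ell=\log n,\qquad U=\ell^{-3}\sqrt{H/n},\qquad T=\lfloor(n\eta^2\ell^4)^{-1}\rfloor .$$

Then

$$\eta=\frac{U^p}{H\ell^2},\qquad T\asymp N_*\ell^{6p},\qquad\ell\sqrt{H/n}=o(\Theta^{-1/2}),\qquad\eta\Theta^2=o(1).$$

Fix a small constant $m_0$, and let $T_1$ be the first time some neuron has $|m|\ge m_0$. Lemma B.1, with $L=\ell$ and $\bar m=m_0$, applies through $T\wedge T_1$. On that interval, (7)–(9) give

$$0\le|w_t|^2-a_t^2\le C\ell^2n\eta^2T\Lambda_t^2=o(\Lambda_t^2).\tag{14}$$

Below, processes are also stopped if an established bound fails. This affects an event of probability $o(1)$.

### E.1 Noise creates the initial overlap

Follow one neuron with $a_0=1$. Stop at $T\wedge T_1$, or when $|w|$ leaves $[1/2,C_*]$, where the constant $C_*$ is chosen in E.2. By (9) and (14), $a=|w|+o(1)$.

Let $W_t=\sum_{j<t}(\Delta w_j-\eta a_j\nabla\Phi(w_j))$. Its martingale part has expected squared $\Sigma$-norm at most $C\eta^2T\operatorname{tr}\Sigma^2\le C\ell^{-4}$. Its $e$-coordinate has variance at most $C\eta^2T$. The part due to $g$ is $O(n^{-2})$ in $\Sigma$-norm. Doob's inequality gives, uniformly in $t$,

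$$|\gamma^\top W_t|+|e^\top W_t|=o(\Theta^{-1/2}),\qquad|W_{t,\perp}|=o(1).\tag{15}$$

Before $|u|$ reaches $U$,

$$\sum_j\eta a_j|\varphi'(m_j)|\le C\eta TU^{p-1}\le C\ell\sqrt{H/n}=o(\Theta^{-1/2}).$$

Since $U\sqrt\Theta=o(1)$, equations (5), (6) and (15) show that, through this hitting time,

$$b,z=o(\Theta^{-1/2}),\qquad|w_\perp|=1+o(1).\tag{16}$$

The label drift of $u$ has the sign of $u$, because $U\sqrt H=o(1)$. Moreover,

$$\mathbb E[y^2\mathbf 1\{w^\top x>0\}(v^\top x)^2]=\tfrac12\mathbb E[y^2(v^\top x)^2]\ge cH .$$

The inequality holds because $v^\top x/\sqrt H$ is standard Gaussian and $y$ has a fixed nonzero law. As $\|g\|_4=o(\eta)$, the stopped process $u_t^2-c\eta^2Ht$ is a submartingale.

The expected squared overshoot is at most $C\eta^2H\ell^2=o(U^2)$, by the sub-exponential maximal bound. Optional stopping shows that the probability of not stopping by $T/2$ is at most $CU^2/(\eta^2HT)=O(\ell^{-2})$. Hence, unless $T_1$ occurs first, $|u|$ reaches $U$ at a time $t_0\le T/2$. By symmetry, take $u_{t_0}\ge U$.

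### E.2 Passage through the bottleneck

Consider the next $T_e=\lceil\ell^{3/2}/(\eta U^{p-2})\rceil=o(T)$ steps. Since $\eta^2HT_e=o(U^2)$, Doob's inequality gives

$$|v^\top(W_t-W_{t_0})|=o(U)\tag{17}$$

uniformly on this interval. Work while $u>0$ and $t<T_1$. Use the increasing clock $s_t=\sum_{j=t_0}^{t-1}\eta a_j\varphi'(m_j)$.

Single increments of $b$ and $s$ are $o(\Theta^{-1/2})$. By (5), the drift of $b$ per unit of $s$ is nonnegative for $b\le0$, and at most $K$ for $b\ge0$. Apply (15) and (16) from the last sign change of $b$, or from $t_0$ if there is none. Together with the second line of (5), this gives

$$\begin{gathered}
-o(\Theta^{-1/2})\le b\le Ks+o(\Theta^{-1/2}),\\
z=(1+O(m_0))s+o(\Theta^{-1/2}).
\end{gathered}\tag{18}$$

The label drift contracts $w_\perp$ and has norm at most $m_0$ per unit of $s$. Summation by parts bounds the contracted noise by $2\max|W_\perp|$. Therefore

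$$1-m_0s-o(1)\le|w_\perp|\le1+o(1).$$

In particular $|w|\ge\max(z,|w_\perp|)\ge3/4$.

**The spike coordinate stays bounded.** Interpolate $\hat b=b-\gamma^\top W$ linearly as a function of $s$. Consider an excursion on which $\sqrt\Theta\,\hat b\ge1/m_0$. There $\hat b/b=1+o(1)$ and $\bar\omega z\le u\le m_0\tau$. Consequently $\Theta b^2/\tau^2=1-O(m_0^2)$.

For $\zeta=s/\hat b\ge0$, equations (5) and (18) yield

$$\frac{d\hat b}{ds}\le\frac Kp+Cm_0-\Big(\frac{p-1}p-Cm_0\Big)\zeta .$$

It follows that

$$\hat b\frac{d\zeta}{ds}\ge1-\Big(\frac Kp+Cm_0\Big)\zeta+\Big(\frac{p-1}p-Cm_0\Big)\zeta^2\ge c_1(1+\zeta^2).$$

The last inequality holds for some $c_1>0$ and small $m_0$, because $K^2\le4p(p-1)-\varepsilon+o(1)$. This is where the threshold enters.

Since also $d\hat b/ds\le K$,

$$\frac d{ds}\log\hat b\le\frac K{c_1}\frac d{ds}\arctan\zeta .$$

So $\hat b$ grows by at most the factor $e^{\pi K/(2c_1)}$ on any excursion. Hence $\sqrt\Theta|b|\le C$. With $|z|\le2m_0\tau+o(1)$, this gives $\tau\le C_2$, where $C_2$ does not depend on $C_*$. Choose $C_*=2C_2$. The stopping rule for $|w|$ is then never triggered.

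**The overlap grows.** If $s\le c_2\Theta^{-1/2}$, then (18) gives $m\sqrt H\le Cc_2$. For small $c_2$, equations (5) and (17) give $u\ge U+s/2-o(U)$. If $s>c_2\Theta^{-1/2}$, then (18) gives $u\ge s/3$, and $U=o(s)$. In both cases

$$u\ge(U+s)/4 .$$

Thus $u$ stays positive and $\Delta s\ge c\eta(U+s)^{p-1}$. Each doubling of $U+s$ takes at most $C/(\eta U^{p-2})$ steps. Only $O(\ell)$ doublings are compatible with $u\le C_2$. Hence $T_1\le t_0+T_e\le T$.

### E.3 Alignment and growth

Now follow a neuron with $|m_{T_1}|\ge m_0$. By symmetry, take $m_{T_1}\ge m_0$. Parts (c) and (d) of Lemma B.1 exclude $a_{T_1}\le0$. By (14), $a_{T_1}=(1-o(1))|w_{T_1}|$.

Fix a sufficiently small constant $c_0$. Let $T_2$ be the first later time at which $\|g\|_2\ge c_0$ or $M\ge1$. Work up to $T_2\wedge C'T$, for a large constant $C'$. Equation (10) shows that

$$T_2-T_1\ge c\ell/\eta .\tag{19}$$

Before $T_2$, we have $\|r\|_2\le C$ and $\|r\|_4\le C\sqrt\Theta$. Splitting at $|x|_\Sigma^2=2n$ gives $\mathbb E[r^2|x|_\Sigma^2]\le Cn$.

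Put $\Gamma_t=\max_{T_1\le j\le t}|w_j|$. Divide each martingale increment of $w$ by $\Gamma_j$ and apply Doob's inequality, using $n\eta^2T=o(1)$. Summation by parts then shows that the martingale part of $w_t-w_{T_1}$ has $\Sigma$-norm $o(\Gamma_t)$, uniformly. Markov's inequality and (8) likewise give $|w_t|^2-a_t^2=o(\Gamma_t^2)$.

We prove by induction that

$$z_t\ge m_0\tau_t/7,\qquad z_t\ge\tfrac12\max_{T_1\le j\le t}z_j .\tag{20}$$

Initially $z\ge m_0\tau/2$, since $m=z/\tau+O(\omega)$. While (20) holds, $\Gamma\asymp z$ and $a=(1-o(1))|w|$. By M, both $\varphi(m)$ and $\psi(m)$ are bounded below by positive constants.

Since $\varphi'-\psi=(1-m)\varphi'+\varphi\ge\varphi$, the full drift of $z$ is at least

$$\eta a(\varphi(m)-2c_0)>0.\tag{21}$$

Thus $z_t\ge(1-o(1))\max_{T_1\le j\le t}z_j$.

Let $X$ be either $\sqrt\Theta\,b$ or $w_\perp$. By (2), its full drift has the form $h(f-X)$. Here $h=\eta a\Theta\psi/\tau$ or $h=\eta a\psi/\tau$, respectively, so $h\in[0,1]$. Also

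$$|f|\le\tau(\omega|\varphi'|+\|g\|_2)/\psi\le Cc_0\tau .$$

Hence $X_t$ is a convex combination of $X_{T_1}$ and these values of $f$, plus contracted noise. Summation by parts bounds that noise by $o(\Gamma_t)$. We obtain

$$|X_t|\le\tau_{T_1}+Cc_0z_t .\tag{22}$$

For small $c_0$, this gives $\tau_t\le2z_t+2\tau_{T_1}\le7z_t/m_0$, closing the induction.

Apply the discrete Grönwall inequality to (21). Each block of $\lceil1/\eta\rceil$ steps multiplies $z$ by at least $\exp(\min\varphi(m)-3c_0)$, with the minimum over the block. After boundedly many blocks, (22) gives $m\ge1-Cc_0$. Choose $c_0$ so that from then on $m\ge1-\varepsilon$ and the growth exponent is at least $(\varphi(1)+\lambda)/2>\lambda$.

In the original variables, this neuron has norm at least $c\iota e^{-2\eta\lambda T}$ at $T_1$. Its norm would therefore exceed one within $C(T+\eta^{-1}\log(1/\iota))=O(T)$ further steps. For large $C'$, we conclude that $T_2\le C'T$. By (19), $m_{T_2}\ge1-\varepsilon$.

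### E.4 Test risk

Return to the original variables and put $\mathcal L=\frac12\mathcal R+\frac{\lambda'}2M$. We show that $\mathcal L_{T_2}\le\mathcal L_{T_1}+o(1)$.

Before $T_2$, the residual $r$ has bounded $L^2$ norm and bounded Euclidean Lipschitz constant. Hold this function fixed and set $\Psi(w)=\mathbb E[r(w^\top x)_+]$. For $\hat w=w/|w|$ and $h(x)=r(x)(d^\top x)^2$, Gaussian integration by parts gives

$$d^\top\nabla^2\Psi(w)d=\frac1{|w|}\mathbb E\Big[\mathbf 1\{w^\top x>0\}\big(h\,\hat w^\top\Sigma^{-1}x-\hat w^\top\nabla h\big)\Big].$$

Since $\Sigma\succeq I$, its absolute value is at most $C|d|_\Sigma^2/|w|$.

By (7) and (9), every neuron's update, including decay, satisfies

$$\sqrt\Theta\,|\Delta a_i|+|\Delta w_i|_\Sigma\le C\eta\sqrt n\,(1+|r_t(x_t)|)\,|w_i|=o(|w_i|).$$

Expand $\frac12\|r-\Delta g\|_2^2$. Use the Hessian bound for the term $\langle r,\Delta g\rangle$, and the triangle inequality for $\|\Delta g\|_2$. Since $|a_i|\le|w_i|$ and $M\le1$,

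$$\Delta\mathcal L\le\nabla\mathcal L^\top\Delta\mathbf p+Cn\eta^2(1+r_t(x_t)^2).$$

The last terms have total expectation $O(n\eta^2T)=o(1)$.

The first term has conditional mean $-\eta'|\nabla\mathcal L|^2$. Its conditional variance is at most

$$\eta^2\|r\|_4^2\,\|\nabla\mathcal L^\top\nabla_{\mathbf p}g\|_4^2\le C\eta^2\Theta^2|\nabla\mathcal L|^2 .$$

The inequality of Dubins & Savage (1965) states that a square-integrable martingale $\mathcal M$ starting at zero satisfies

$$\mathbb P\big(\exists t:\ \mathcal M_t\ge h_1+h_2\langle\mathcal M\rangle_t\big)\le\frac1{1+h_1h_2}\qquad(h_1,h_2>0).$$

Take $h_2=c/(\eta\Theta^2)\to\infty$ and $h_1=h_2^{-1/2}$. The negative drift then absorbs the martingale up to $o(1)$. Since $\mathcal L_{T_1}=\nu/2+o(1)$,

$$\mathcal R_{T_2}+\lambda M_{T_2}\le\nu+o(1).\tag{23}$$

Expanding the risk and using (6) gives

$$\|g_{T_2}\|_2^2\le2\langle y,g_{T_2}\rangle+o(1)\le CM_{T_2}+o(1).$$

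Either condition defining $T_2$ therefore forces $M_{T_2}\ge c$. Equation (23) yields $\mathcal R_{T_2}\le\nu-c$ for a positive constant $c$, which completes the proof of Theorem 4.2. ∎
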